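# On Perceptual Lossy Compression with a Distortion Guarantee: The Cost of Reliable Reconstruction and an Optimal Coding Framework

Claude

*Autonomous unpublished manuscript*

## Abstract

Without shared randomness, perfect perceptual quality doubles the least mean squared error (MSE), and the optimum is reached by an MSE-optimal encoder followed by posterior sampling. These are statements about the average error. We ask what happens when the error must be bounded for every reconstruction, a requirement that is free in classical variable-rate compression. We show that *1)* the least guaranteed distortion of a finite memoryless source has a single-letter formula, at every rate of shared randomness; *2)* without shared randomness the cost of perception is strictly more than 2 and at most 4, and for a scalar Gaussian source whose guarantee may fail with exponent $\gamma$ it is exactly $2(1+\sqrt{1-e^{-2\gamma}})$; *3)* posterior sampling remains optimal for scalar sources but can fail in every higher dimension, losing up to a factor of 2, and the MSE-optimal encoder is in general no longer optimal. We also give a coding framework that attains the optimum, with exactly the source distribution at the output and no failures.

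## 1. Introduction

A compression system has perfect perceptual quality if its output has the same distribution as its input. Blau and Michaeli (2019) showed that this costs at most a factor of 2 in MSE. For systems without shared randomness, Yan et al. (2021) established three sharper facts: the factor is exactly 2, the decoder may simply sample from the posterior of the source, and the encoder may be designed for MSE alone.

A sampling decoder can occasionally return a realistic signal that is far from the original, and an average does not control such events. Without a perception constraint, rare bad events are harmless. The encoder recognizes them and spends extra bits, so the optimal average distortion can be guaranteed for every input at the same rate (Ornstein and Shields, 1990). A perceptual encoder cannot do this, because it does not know what the decoder will sample.

This leads to two questions.

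1. What does perfect perception cost when the distortion must be guaranteed?
2. Are posterior sampling and the MSE-optimal encoder still the right design?

The contributions of this work are as follows.

First, we determine the least guaranteed distortion of every finite memoryless source (Theorem 1). For squared error without shared randomness, the doubling law fails at every rate below the entropy, as soon as the failure probability must decay exponentially (Theorem 2). For Gaussian sources we find the whole transition from a factor of 2 to a factor of 4 (Theorem 3).

Second, we examine the two design rules. A rearrangement argument shows that posterior sampling is optimal on the real line. It can fail already in the plane, and its worst-case loss is exactly a factor of 2 (Theorem 4). On a source with four letters, no encoder is optimal for both MSE and guaranteed distortion (Theorem 5). An exact doubling law does hold under the guarantee for scalar sources, but for absolute error (Corollary 1).

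Finally, we construct optimal codes. The usual way of making an output distribution exact moves a small mass over a possibly long distance, which would break the guarantee. We give two repairs that avoid this.

Section 4.2 compares these results with earlier work. Proofs are in the supplementary material.

## 2. Preliminaries

### 2.1 Perfect Perception Codes

Logarithms are natural. The source letter $X\sim P$ lies in $\mathbb R^N$ and has a finite second moment. The block $Y=(X_1,\dots,X_t)$ has the product law $P^t$. The source is *finite* if $P$ has a finite support $\chi$ of size $m\ge2$.

The distortion $\Delta$ is squared error unless stated otherwise, and is summed over the letters of a block. For finite sources, a *general distortion* is any symmetric $\Delta\ge0$ with $\Delta(x,x)=0$.

A code is a Markov chain $Y\to Z\to\hat Y$ with $Z$ discrete. Its rate is $H(Z)/t$, and it has *perfect perception* if $\hat Y\sim P^t$. Write $\mu_z$ and $\nu_z$ for the laws of $Y$ and $\hat Y$ given $Z=z$. A perfect perception code is then a mixture
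$$\sum_z p_Z(z)\,\mu_z\otimes\nu_z$$
whose two marginals are $P^t$. It uses *posterior sampling* if $\nu_z=\mu_z$ for all $z$. This is the model of Yan et al. (2021).

We also allow a uniform seed $K$, independent of $Y$ and known to both ends. The rate is then $H(Z|K)/t$ and the seed rate is $H(K)/t$.

### 2.2 The Tradeoff Under Average Distortion

Let $D(R)$ be Shannon's distortion-rate function with reconstructions in $\mathbb R^N$. Call a random pair $(p,q)$ of letter distributions *$(R,C)$-admissible* if
$$\mathbb E p=\mathbb E q=P,\qquad \mathbb E\,\mathrm{KL}(p\|P)\le R,\qquad \mathbb E\,\mathrm{KL}(q\|P)\le R+C. \tag{1}$$
With $p=p_{X|U}$ and $q=p_{\hat X|U}$, the inequalities read $I(X;U)\le R$ and $I(\hat X;U)\le R+C$.

Put $W_0(p,q)=\int\Delta\,d(p\otimes q)$. For a finite source, the least average distortion under perfect perception at rate $R$ and seed rate $C$ is (Saldi et al., 2015; Wagner, 2022)
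$$D_{\rm av}(R,C)=\min\mathbb E\,W_0(p,q), \tag{2}$$
where the minimum is over admissible pairs. For squared error,
$$W_0(p,q)=\operatorname{Var}p+\operatorname{Var}q+\|\operatorname{mean}p-\operatorname{mean}q\|^2, \tag{3}$$
where Var is the total variance. Since $D(R)=\min\mathbb E\operatorname{Var}p$, this gives the doubling law $D_{\rm av}(R,0)=2D(R)$.

### 2.3 Distortion Guarantees

For $0<\gamma\le\infty$, let $D_\gamma(R)$ be the infimum of all $d$ for which there are perfect perception codes without a seed such that $\limsup H(Z)/t\le R$ and
$$\Pr[\Delta(Y,\hat Y)>td]\le e^{-t\gamma}\quad\text{for all large }t. \tag{4}$$
For $\gamma=\infty$ the probability must be zero.

Define $S_\gamma(R)$ in the same way, using only posterior sampling codes. Define $D_\gamma(R,C)$ by allowing a seed of asymptotic rate at most $C$.

## 3. Main Results and Proposed Coding Framework

### 3.1 Analysis of the Rate-Distortion Tradeoff Under a Guarantee

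Define the cost of the worst coupling of $p$ and $q$ by
$$\overline W(p,q)=\max\Big\{\int\Delta\,d\pi:\ \pi\text{ has marginals }p\text{ and }q\Big\}.$$

**Theorem 1.** *For a finite source and a general distortion,*
$$D_\infty(R,C)=\min\mathbb E\,\overline W(p,q), \tag{5}$$
*where the minimum is over $(R,C)$-admissible pairs, and $D_\infty(R)=D_\infty(R,0)$. For every $\gamma>0$, with $\theta=\min\{1,\gamma/\log m\}$,*
$$D_\gamma(R,C)\ge(1-\theta)D_{\rm av}(R,C)+\theta D_\infty(R,C). \tag{6}$$

The guarantee thus replaces the independent coupling in (2) by the worst one. By (6), the same formula holds for every $\gamma\ge\log m$.

A seed of rate $C\ge H(X)$ makes the guarantee free. To see this, take an optimal pair in (2), draw $(X,\hat X)\sim p\otimes q$, and replace the pair by $(p_{X|\hat X},\delta_{\hat X})$. The new pair is admissible by data processing, and it has only one coupling. Without a seed, the situation is different.

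**Theorem 2.** *For every finite source, every $0\le R<H(X)$ and every $\gamma>0$,*
$$2D(R)<D_\gamma(R)\le D_\infty(R)\le S_\infty(R)\le4D(R).$$
*The ratio $D_\infty(R)/D(R)$ takes every value in $(2,4]$. The last inequality also holds for sources that are not finite.*

Next suppose that $X$ has a density with finite differential entropy $h(X)$. Put
$$\underline D(R)=\frac N{2\pi e}\,e^{2(h(X)-R)/N},\qquad c_\gamma=2\Big(1+\sqrt{1-e^{-2\gamma/N}}\Big).$$
Here $\underline D(R)\le D(R)$ is the Shannon lower bound.

**Theorem 3.** *Let $0<\gamma\le\infty$.*

*(a) Every such source satisfies $D_\gamma(R)\ge c_\gamma\underline D(R)$, and $D_\infty(R)/D(R)\to4$ as $R\to\infty$.*

*(b) Suppose that $X=V+G$ with $G\sim\mathcal N(0,\sigma^2I_N)$ independent of $V$, and that $\underline D(R)\le N\sigma^2$. Then*
$$D_\gamma(R)=S_\gamma(R)=c_\gamma D(R).$$
*In particular, this holds at every rate for $X\sim\mathcal N(0,\sigma^2I_N)$.*

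For these sources, the familiar 3 dB is the $\gamma\downarrow0$ end of a curve that rises to 6 dB.

We turn to the decoder. The symmetrization of Yan et al. (2021) rests on the inequality $W_0(p,p)+W_0(q,q)\le2W_0(p,q)$. It is false for $\overline W$: take $p$ uniform on $\{\pm1\}$ and $q=\delta_0$. On the line, one can instead cut $p$ and $q$ at a common point and exchange the pieces.

**Lemma 1.** *Let $\chi\subset\mathbb R$ be finite and $\Delta(x,x')=\psi(x-x')$, with $\psi$ even and convex and $\psi(0)=0$. For all $p,q$ on $\chi$ there are distributions $r_\pm$ and weights $s_\pm\ge0$ with $s_++s_-=1$ such that*
$$\sum_\pm s_\pm r_\pm=\frac{p+q}2,\qquad\sum_\pm s_\pm\overline W(r_\pm,r_\pm)=\overline W(p,q),$$
$$\sum_\pm s_\pm\mathrm{KL}(r_\pm\|P)\le\frac{\mathrm{KL}(p\|P)+\mathrm{KL}(q\|P)}2.$$

**Theorem 4.** *(a) In the setting of Lemma 1, $S_\infty(R)=D_\infty(R)$ for every source and rate.*

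*(b) For squared error and every $N\ge2$, some finite source in $\mathbb R^N$ has $S_\infty(R)>D_\infty(R)$ at some rate.*

*(c) For squared error, the supremum of $S_\infty(R)/D_\infty(R)$ over all dimensions, finite sources and rates $R<H(X)$ equals 2.*

So in two or more dimensions, a decoder that matches the posterior perfectly can be suboptimal whichever encoder it is paired with.

**Corollary 1.** *For every finite source on $\mathbb R$, under absolute error $\Delta(x,x')=|x-x'|$, we have $D_\infty(R)=2D(R)$.*

The last result concerns the encoder. It allows any decoder.

**Theorem 5.** *Let $X=(\sqrt{w_1}B_1,\dots,\sqrt{w_N}B_N)$, where the $B_k$ are independent fair signs and the $w_k>0$ are not all equal. For each $0<R<N\log2$ there is an $\epsilon>0$ such that no perfect perception code without a seed, of any length $t$, satisfies all of*
$$H(Z)\le t(R+\epsilon),\qquad\mathbb E\|Y-\mathbb E[Y|Z]\|^2\le t(D(R)+\epsilon),$$
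$$\|Y-\hat Y\|^2\le t(D_\infty(R)+\epsilon)\quad\text{almost surely}.$$

### 3.2 A Framework for Perfect Perception with Guaranteed Distortion

Optimal codes are built in three steps.

*i) Optimization.* Find a minimizer $(p_U,q_U)$ of (5). Linear programming duality gives functions $a_u,b_u$ with
$$a_u(x)+b_u(x')\ge\Delta(x,x'),\qquad\int a_u\,dp_u+\int b_u\,dq_u=\overline W(p_u,q_u). \tag{7}$$

*ii) Local tests.* Draw a random codebook of sequences $u$. The encoder uses a codeword only if $\sum_ia_{u_i}(y_i)$ is below a threshold. The decoder outputs only samples for which $\sum_ib_{u_i}(\hat y_i)$ is below a second threshold. By (7), the two tests certify the distortion, although neither party sees both signals.

*iii) Repair.* Make the output law exact without creating a distant pair.

The next lemma carries out step iii). For $u=(u_1,\dots,u_t)$, write $p_u=\bigotimes_ip_{u_i}$ and $q_u=\bigotimes_iq_{u_i}$. Let $U^t$ consist of independent copies of $U$.

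**Lemma 2.** *Let $U$ take values in a finite set or a Euclidean space, and let $(p_U,q_U)$ be $(R,C)$-admissible. Assume that $C=0$ or that the source is finite. For a finite source, allow a general distortion. Let $A_u,B_u$ be jointly measurable sets of blocks with*
$$\mathbb E\,p_{U^t}(A_{U^t})\to1,\qquad\mathbb E\,q_{U^t}(B_{U^t})\to1.$$
*For each $d>0$ there are perfect perception codes, with asymptotic rates at most $(R,C)$, such that for all large $t$*
$$\Pr[\Delta(Y,\hat Y)>td]\le\sup_u\,(p_u\otimes q_u)\{(y,\hat y)\in A_u\times B_u:\Delta(y,\hat y)>td\}. \tag{8}$$
*If $C=0$, no seed is used. If in addition $p_U=q_U$ and $A_u=B_u$, the codes use posterior sampling.*

## 4. Illustration

### 4.1 The Tradeoff with and without a Guarantee

For a scalar Gaussian source, Theorem 3 gives the following costs at every rate.

| Exponent $\gamma$ | $\downarrow0$ | 0.001 | 0.01 | 0.1 | 1 | $\infty$ |
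|---|---|---|---|---|---|---|
| $D_\gamma(R)/D(R)$ | 2 | 2.09 | 2.28 | 2.85 | 3.86 | 4 |
| Cost in dB | 3.01 | 3.20 | 3.58 | 4.55 | 5.87 | 6.02 |

For a fair sign, a distribution with mean $s$ has divergence from $P$ equal to
$$J(s)=\tfrac{1+s}2\log(1+s)+\tfrac{1-s}2\log(1-s)=\sum_{j\ge1}\frac{s^{2j}}{2j(2j-1)}.$$
Two signs with means $s$ and $\hat s$ can be made to differ with probability $1-|s+\hat s|/2$, and no more. Hence
$$\overline W=4-2|s+\hat s|. \tag{9}$$
Let $s\in[0,1)$ solve $J(s)=R$. Theorem 1 and Jensen's inequality give $D_\infty(R)=4(1-s)$, while $D(R)=1-s^2$. Therefore
$$D_\infty(R)/D(R)=4/(1+s). \tag{10}$$

### 4.2 Related Works

The closest work is Yan et al. (2021), whose three theorems prompted our questions. Related one-shot results appear in Theis and Agustsson (2021). The theory was extended to limited shared randomness by Wagner (2022), building on Saldi et al. (2015), and to imperfect perception by Qu et al. (2025). Chen and Khisti (2026) give an overview. These results all constrain expected distortion. We know of no earlier characterization under (4).

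Several tools are borrowed. The converse of Theorem 1 uses the sequential coupling of Marton (1986). Yu (2022) uses that coupling and transport duality to find the sizes of two sets at a guaranteed distance from each other, which is a single-cell relative of (5). Our problem also requires the cells on both sides to mix exactly to $P^t$. Transport costs appear as well in compression for similarity queries (Ahlswede et al., 1997; Ingber and Weissman, 2013). Lemma 2 starts from soft covering (Cuff, 2013), as the expected-distortion proofs do, and its second repair uses the expansion argument of Alon and Milman (1985).

The factor 4 has the same geometric origin as the isodiametric inequality and the diametric theorems of Kleitman (1966) and Ahlswede et al. (1992). The function $\sqrt{1-e^{-2\gamma}}$ also occurs in information-constrained transport (Bai et al., 2023).

## 5. Conclusion

We determined the cost of perfect perception when distortion must be guaranteed. The independent coupling of the average theory is replaced by the worst coupling, and the squared-error factor rises from 2 to as much as 4. Posterior sampling is always optimal in dimension one and not in higher dimensions, and the encoder can no longer be designed for MSE alone.

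Two questions remain open. For general finite sources and $0<\gamma<\log m$ we have only bounds on $D_\gamma$, and we have no general formula for $S_\infty$ when $N\ge2$.

# Supplementary Material

We prove the two lemmas first and then the theorems. The mass of a measure $\alpha$ is written $|\alpha|$.

## A. Proof of Lemma 1

Call a coupling *antitone* if its support has no two points $(x,y),(x',y')$ with $x<x'$ and $y<y'$. Any two distributions on $\mathbb R$ have a unique antitone coupling. It maximizes $\mathbb E\,\psi(X-\hat X)$ for convex $\psi$ (Cambanis et al., 1976). Let $\pi$ be the antitone coupling of $p$ and $q$.

For each support point $(x,y)$, consider the closed interval with endpoints $x$ and $y$. Any two of these intervals meet, since $\pi$ is antitone. Hence they all contain a common point $c$.

Let $\pi_+$ be the restriction of $\pi$ to $\{x<y\}$, together with half of its mass at $(c,c)$. Let $\pi_-=\pi-\pi_+$. Then $\pi_+$ is supported on $\{x\le c\le y\}$ and $\pi_-$ on $\{y\le c\le x\}$.

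Let $s_\pm=|\pi_\pm|$, let $g_\pm$ be the sum of the two marginals of $\pi_\pm$, and put $r_\pm=g_\pm/(2s_\pm)$. A term of weight zero is ignored. The first identity holds because $g_++g_-=p+q$.

The measure $(\pi_\pm+\pi_\pm^{\mathsf T})/(2s_\pm)$ couples $r_\pm$ with itself. It is antitone, because both summands are antitone and they lie in the two opposite quadrants above. So $s_\pm\overline W(r_\pm,r_\pm)=\int\Delta\,d\pi_\pm$, which gives the second identity.

For the inequality, we first show that
$$|g_+(x)-g_-(x)|\le|p(x)-q(x)|\quad\text{for all }x. \tag{11}$$
The pair $(g_+,g_-)$ equals $(p,q)$ to the left of $c$, and $(q,p)$ to the right. At $c$, put
$$a=\pi(x=c<y),\quad a'=\pi(x<c=y),\quad b=\pi(x=c>y),\quad b'=\pi(x>c=y).$$
Antitonicity gives $aa'=bb'=0$. Therefore
$$|g_+(c)-g_-(c)|=|(a+a')-(b+b')|=\big||a-a'|-|b-b'|\big|\le|a-a'+b-b'|=|p(c)-q(c)|.$$
This proves (11). Now
$$2\sum_\pm s_\pm\mathrm{KL}(r_\pm\|P)=\sum_\pm\sum_xg_\pm(x)\log\frac{g_\pm(x)}{P(x)}-\sum_\pm2s_\pm\log(2s_\pm).$$
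By (11) and the convexity of $v\log v$, the double sum is at most $\mathrm{KL}(p\|P)+\mathrm{KL}(q\|P)$. The subtracted sum is nonnegative. ∎

## B. Proof of Lemma 2

We use the soft covering lemma (Cuff, 2013). Let $u_1,\dots,u_M$ be independent copies of $U^t$, with $\log M\ge t(\mathbb E\,\mathrm{KL}(p_U\|P)+\epsilon)$. Then the expected total variation between $\frac1M\sum_jp_{u_j}$ and $P^t$ tends to zero. A diagonal argument lets $\epsilon$ tend to zero slowly with $t$.

**Without a seed.** Put $\alpha_j=p_{u_j}|_{A_{u_j}}$ and $\beta_j=q_{u_j}|_{B_{u_j}}$. By soft covering and the hypotheses, there are codebooks with $\log M=tR+o(t)$ for which
$$\sigma=\frac1{2M}\sum_j(\alpha_j+\beta_j)$$
is within $o(1)$ of $P^t$ in total variation. Multiply every $\alpha_j$ and $\beta_j$ by the density of $\min(\sigma,P^t)$ with respect to $\sigma$, and keep the same names. Now $\sigma\le P^t$ and $|\sigma|\to1$.

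Give $2M$ messages the measures $\alpha_j\otimes\beta_j/(2M)$ and $\beta_j\otimes\alpha_j/(2M)$. Their sum is symmetric, and both of its marginals equal
$$\kappa=\frac1{2M}\sum_j\big(|\beta_j|\alpha_j+|\alpha_j|\beta_j\big)\le P^t.$$
Since $|\alpha_j||\beta_j|\ge|\alpha_j|+|\beta_j|-1$, we have $|\kappa|\to1$. So the same remainder $\lambda=P^t-\kappa$ is left on both sides, and $|\lambda|\to0$.

Partition the letter space into singletons if the source is finite, and otherwise into congruent cubes of squared diameter at most $d$. For each product cell $Q$ with $\lambda(Q)>0$, add a message with measure $\lambda|_Q\otimes\lambda|_Q/\lambda(Q)$.

Both marginals are now exactly $P^t$. The added messages never exceed distortion $td$, so (8) follows from the symmetry of $\Delta$. If $\alpha_j=\beta_j$, the code uses posterior sampling.

It remains to bound the rate. Let $\ell(x)$ be minus the logarithm of the $P$-probability of the cell of $x$. The finite second moment implies $\mathbb E\,\ell(X)<\infty$. Bound the entropy of the added messages by a cross-entropy and use $\lambda\le P^t$. For every $\tau>0$,
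$$H(Z)\le\log(4M)+\sum_i\int\ell(y_i)\,d\lambda\le\log(4M)+t\Big(\tau|\lambda|+\mathbb E\big[\ell(X)1\{\ell(X)>\tau\}\big]\Big).$$
Divide by $t$, let $t\to\infty$, and then let $\tau\to\infty$.

**With a seed, for a finite source.** Draw codewords $u_{jk}$ for $j\le M$ and $k\le L$, where $\log M=tR+o(t)$ and $\log L=tC+o(t)$. Define $\alpha_{jk}$ and $\beta_{jk}$ as before. Soft covering and the same trimming give
$$\frac1M\sum_j\alpha_{jk}\le P^t\ \text{ for every }k,\qquad\frac1{ML}\sum_{j,k}\beta_{jk}\le P^t,$$
and the averages of $|\alpha_{jk}|$ and $|\beta_{jk}|$ tend to 1.

Fix $\eta\in(0,1)$. Given the seed $k$, give message $j$ the measure $(1-\eta)\alpha_{jk}\otimes\beta_{jk}/M$. Let $\lambda$ and $\hat\lambda$ be the unused parts of $P^t$ at the input and at the output, after averaging over $k$. Then
$$\eta P^t\le\lambda,\hat\lambda\le P^t,\qquad|\lambda|=|\hat\lambda|=\eta+o(1).$$

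We may assume $\max\Delta>0$. We claim that for large $t$ there is a coupling $\Gamma$ of $\lambda$ and $\hat\lambda$ supported on pairs at Hamming distance at most $r=\lfloor td/\max\Delta\rfloor$. By Hall's theorem, it suffices to show that $\lambda(F)\le\hat\lambda(F^r)$ for every nonempty set $F$, where $F^r$ is its $r$-neighborhood.

Put $a=P^t(F)$, $b=1-P^t(F^r)$ and $c=1-a-b$. Let $f=\max\{0,1-\operatorname{dist}(\cdot,F)/r\}$. Changing one letter changes $f$ by at most $1/r$, and does not change it unless one of the two blocks lies in $F^r\setminus F$. The Efron–Stein inequality gives
$$ab\le\operatorname{Var}f\le tc/r^2.$$
If both $a$ and $b$ exceeded $\eta c$, then $\max(a,b)\ge\eta/3$, and so $ab>\eta^2c/3$. This is impossible for large $t$, since $t/r^2\to0$. Two cases remain.

- If $a\le\eta c$, then $\lambda(F)\le\eta c\le\hat\lambda(F^r)$.
- If $b\le\eta c$, then $\hat\lambda(\chi^t\setminus F^r)\le\eta c\le\lambda(\chi^t\setminus F)$. This is the required inequality, because the masses are equal.

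This proves the claim. On the remainder, the encoder draws $\hat Y$ from $\Gamma(\cdot|Y)$ and sends it losslessly. These messages contribute exactly $\hat\lambda$ to the output law, and never exceed distortion $td$. The rate is at most $R+\eta\log m+o(1)$. Let $\eta$ tend to zero slowly. ∎

## C. Proof of Theorem 1

The functions $\overline W$, $W_0$ and $\mathrm{KL}(\cdot\|P)$ are continuous on compact sets. So the minimum in (5) is attained, and by Carathéodory's theorem it is attained with $U$ taking finitely many values.

**Achievability.** Take $a_u,b_u$ as in (7). Let $\bar a=\mathbb E\int a_U\,dp_U$ and $\bar b=\mathbb E\int b_U\,dq_U$, and put
$$A_u=\Big\{y:\sum_ia_{u_i}(y_i)\le t(\bar a+\epsilon)\Big\},\qquad B_u=\Big\{\hat y:\sum_ib_{u_i}(\hat y_i)\le t(\bar b+\epsilon)\Big\}. \tag{12}$$
The law of large numbers gives the hypotheses of Lemma 2. For $d=\bar a+\bar b+2\epsilon$, the right side of (8) is zero.

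If $p_U=q_U$, we may replace both $a_u$ and $b_u$ by their average. The codes then use posterior sampling when $C=0$.

**Converse.** Consider codes satisfying (4), with joint law $\mathbb P$, and put $V=(Z,K)$. Fix $\theta\in[0,1]$ with $\theta\log m<\gamma$.

Define a second law $\mathbb Q$ as follows. Draw $V$ from its true law. At step $i$, let $p_i$ be the true conditional law of $X_i$ given $(V,X_1,\dots,X_{i-1})$. Let $q_i$ be that of $\hat X_i$ given $(V,\hat X_1,\dots,\hat X_{i-1})$. Draw $(X_i,\hat X_i)$ from
$$\pi_i=(1-\theta)\,p_i\otimes q_i+\theta\pi_i^*,$$
where $\pi_i^*$ attains $\overline W(p_i,q_i)$.

Under $\mathbb Q$, both $(V,Y)$ and $(V,\hat Y)$ keep their true laws. Since $Y$ and $\hat Y$ both have law $P^t$, we get $\mathbb Ep_i=\mathbb Eq_i=P$ and
$$\sum_i\mathbb E\,\mathrm{KL}(p_i\|P)=I(Y;V)\le H(Z|K),$$
$$\sum_i\mathbb E\,\mathrm{KL}(q_i\|P)=I(\hat Y;V)\le H(Z|K)+H(K).$$

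Under $\mathbb P$, the two blocks are independent given $V$. Hence $\mathbb Q\ll\mathbb P$ and
$$\log\frac{d\mathbb Q}{d\mathbb P}=\sum_i\log\frac{\pi_i(X_i,\hat X_i)}{p_i(X_i)q_i(\hat X_i)}.$$
Given the past, the $i$-th term has $\mathbb Q$-mean $\mathrm{KL}(\pi_i\|p_i\otimes q_i)$. This is at most $\theta\log m$ by convexity. Its conditional second moment is bounded in terms of $m$, because $v\log^2v\le1$ on $[0,1]$.

Apply Chebyshev's inequality to the martingale part of the sum. For each $\epsilon>0$, the sum exceeds $t(\theta\log m+\epsilon)$ with $\mathbb Q$-probability $o(1)$. So for small $\epsilon$,
$$\mathbb Q[\Delta(Y,\hat Y)>td]\le e^{t(\theta\log m+\epsilon)}e^{-t\gamma}+o(1)\to0.$$

Let $T$ be an independent uniform index in $\{1,\dots,t\}$. As $\Delta$ is bounded,
$$\mathbb E_{\mathbb Q}\big[(1-\theta)W_0(p_T,q_T)+\theta\,\overline W(p_T,q_T)\big]=\tfrac1t\mathbb E_{\mathbb Q}\Delta(Y,\hat Y)\le d+o(1).$$
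Every weak limit point of $(p_T,q_T)$ is $(R,C)$-admissible. Hence
$$d\ge(1-\theta)D_{\rm av}(R,C)+\theta\min\mathbb E\,\overline W.$$
Taking $\gamma=\infty$ and $\theta=1$ proves (5). Letting $\theta$ increase to $\min\{1,\gamma/\log m\}$ proves (6). ∎

## D. Proof of Theorem 2

For any source and any $d>4D(R)$, choose $U$ with $I(X;U)\le R$ and $\mathbb E\|X-U\|^2<d/4$. Apply Lemma 2 with $p_U=q_U=p_{X|U}$, taking $A_u=B_u$ to be the ball about $u$ of squared radius $td/4$. This gives $S_\infty(R)\le4D(R)$.

For the strict inequality, by (6) it suffices to treat $\gamma=\infty$. Suppose that a minimizer of (5), with $C=0$, has value at most $2D(R)$. By (3),
$$\mathbb E\operatorname{Var}p=\mathbb E\operatorname{Var}q=D(R).$$
Moreover, almost surely, $p$ and $q$ have the same mean and $\overline W(p,q)=W_0(p,q)$.

Then $r=(p+q)/2$ satisfies $\mathbb Er=P$ and $\mathbb E\operatorname{Var}r=D(R)$. If $p\ne q$ with positive probability, strict convexity gives $\mathbb E\,\mathrm{KL}(r\|P)<R$. This is impossible, because $D$ is strictly decreasing on $[0,H(X)]$. So $p=q$ almost surely.

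If $p$ charges two points $x\ne x'$, then $p\otimes p-\epsilon(\delta_x-\delta_{x'})^{\otimes2}$ is a coupling for small $\epsilon>0$. Its cost exceeds $W_0(p,p)$. So $p$ is almost surely a point mass, and $D(R)=0$. This contradicts $R<H(X)$.

The range of the ratio follows from (10). ∎

## E. Proof of Theorem 3

Put $n=tN$ and $\rho_\gamma=\sqrt{1-e^{-2\gamma/N}}$. The inner product $\xi$ of two independent uniform unit vectors in $\mathbb R^n$ has density proportional to $(1-\xi^2)^{(n-3)/2}$. Hence
$$\Pr[\xi<-\rho]=(1-\rho^2)^{n/2}e^{o(n)},\qquad0\le\rho<1. \tag{13}$$

**(a)** Consider codes satisfying (4), and fix $\epsilon>0$. Let $F$ be the set where the density of $P^t$ is at most $e^{-t(h(X)-\epsilon)}$. Then $P^t(F)\to1$. Call $z$ *good* if
$$p_Z(z)\ge e^{-t(R+2\epsilon)},\qquad\mu_z(F)\ge\tfrac12,\qquad\nu_z(F)\ge\tfrac12.$$
For large $t$, the first condition has probability at least $\epsilon/(R+2\epsilon)$, by Markov's inequality. The other two fail with probability $o(1)$. So $Z$ is good with probability at least some constant $\delta>0$.

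Both $p_Z(z)\mu_z$ and $p_Z(z)\nu_z$ are at most $P^t$. For good $z$, the laws $\mu_z(\cdot|F)$ and $\nu_z(\cdot|F)$ therefore have densities at most $1/v$, where $v=\frac12e^{t(h(X)-R-3\epsilon)}$. The centered ball of volume $v$ has a radius $r$ with
$$r^2/t\to\underline D(R)e^{-6\epsilon/N}.$$

Among pairs of independent vectors with densities at most $1/v$, the probability of lying within a given distance is largest when both are uniform on this ball. Indeed, Riesz's inequality lets us replace both densities by their symmetric decreasing rearrangements. The bathtub principle then lets us replace each in turn by the uniform density (Lieb and Loss, 2001, Theorems 3.7 and 1.14). So for independent uniform points $T,T'$ of the ball,
$$\Pr[\|Y-\hat Y\|^2>td]\ge\frac\delta4\Pr[\|T-T'\|^2>td].$$

Both norms exceed $(1-\epsilon)r$ with probability tending to 1, independently of the directions. Suppose that
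$$d<2(1+\rho)(1-\epsilon)^2\underline D(R)e^{-6\epsilon/N}$$
for some $0\le\rho<\rho_\gamma$. Then the excess probability is at least $(1-\rho^2)^{n/2}e^{o(n)}$ by (13), which contradicts (4). Letting $\epsilon\downarrow0$ and $\rho\uparrow\rho_\gamma$ proves the lower bound.

For sources with finite second moment and finite differential entropy, $D(R)/\underline D(R)\to1$ as $R\to\infty$ (Linder and Zamir, 1994). Together with $4\underline D\le D_\infty\le4D$, this gives the limit.

**(b)** Put $\tau=\underline D(R)/N\le\sigma^2$. Splitting $G$, write $X=U+G_0$ with $G_0\sim\mathcal N(0,\tau I_N)$ independent of $U$. Then $I(X;U)=R$, so $D(R)=\underline D(R)$.

Apply Lemma 2 with $p_U=q_U=\mathcal N(U,\tau I_N)$. Take $A_u=B_u$ to be the ball about $u$ of squared radius $(1+\epsilon)tD(R)$, and put $d=2(1+\rho)(1+\epsilon)D(R)$.

Two points of this ball can be at squared distance more than $td$ only if their directions from $u$ have inner product below $-\rho$. For finite $\gamma$, (13) gives (4) whenever $\rho_\gamma<\rho<1$. For $\gamma=\infty$, take $\rho=1$. Hence $S_\gamma(R)\le c_\gamma D(R)$. ∎

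## F. Proofs of Theorem 4 and Corollary 1

**Part (a).** Apply Lemma 1 to each value of a minimizer of (5) with $C=0$. This produces an admissible pair of the form $(r,r)$ with the same cost. By Section C, posterior sampling codes achieve that cost.

**Corollary 1.** Put $\phi(p)=\min_c\int|x-c|\,dp$, so that $D(R)=\min\mathbb E\,\phi(p)$ under the constraints on $p$ in (1). With $c$ as in Section A,
$$\overline W(p,q)=\int|x-c|\,dp+\int|x-c|\,dq\ge\phi(p)+\phi(q).$$
The triangle inequality gives $\overline W(p,p)\le2\phi(p)$. Now apply Theorem 1.

**Parts (b) and (c).** Let $N\ge2$. Let $X$ be $0$ with probability $\frac12$, and otherwise uniform on the unit sphere of $\mathbb R^N$. We first show that
$$D_\infty(J(s))\le2-s\quad(0\le s\le1),\qquad S_\infty(R)\ge2-\frac{8R}{N-1}. \tag{14}$$

*Upper bound.* Let $U$ be a fair sign. Let $p_U$ spread mass $(1+Us)/2$ uniformly on the sphere and put the rest at the origin. Let $q_U=p_{-U}$. This pair is $(J(s),0)$-admissible.

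On the support of $P$ we have $\|x-x'\|^2\le\|x\|+3\|x'\|$. Take $(a_+,b_+)=(\|\cdot\|,3\|\cdot\|)$, and exchange the two functions for $U=-1$. Then
$$\bar a+\bar b=\tfrac{1+s}2+3\cdot\tfrac{1-s}2=2-s.$$
Lemma 2 with the sets (12) gives the bound.

*Lower bound.* The uniform law on the sphere satisfies the logarithmic Sobolev inequality $\operatorname{Ent}(f^2)\le\frac2{N-1}\int|\nabla f|^2$ (Weissler, 1980; Mueller and Weissler, 1982). The same inequality holds for every product $\omega$ of such laws. By Otto and Villani (2000), it implies
$$\mathcal W_2^2(\mu,\omega)\le\tfrac2{N-1}\mathrm{KL}(\mu\|\omega)\quad\text{for all }\mu. \tag{15}$$
Here $\mathcal W_2$ is the quadratic Wasserstein distance. The bound holds for the geodesic metric, and hence for the smaller Euclidean one.

Take a posterior sampling code with guarantee $td$. The support of each $\mu_z$ has squared diameter at most $td$. Let $\Lambda$ be the set of positions of the nonzero letters of $Y$. Let $\mu$ be the law of $Y$ given $(Z,\Lambda)$, and let $\omega$ be its law given $\Lambda$.

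The law $\omega$ is invariant under $y\mapsto-y$. By (15) and the triangle inequality, there are $Y',Y''$, each with law $\mu$, such that
$$\mathbb E\|Y'+Y''\|^2\le\tfrac8{N-1}\mathrm{KL}(\mu\|\omega).$$
The parallelogram law gives $td\ge\|Y'-Y''\|^2=4|\Lambda|-\|Y'+Y''\|^2$. Averaging over $(Z,\Lambda)$,
$$td\ge2t-\tfrac8{N-1}I(Y;Z|\Lambda)\ge2t-\tfrac8{N-1}H(Z).$$
This proves (14).

Since $J(s)\le s^2$, the choice $s=1/16$ gives $S_\infty>D_\infty$ for every $N\ge2$. The choice $s=1$ gives $D_\infty(\log2)\le1$ and $S_\infty(\log2)\ge2-8\log2/(N-1)$.

*Passing to finite sources.* Let $X'$ be a finite quantization of $X$ with $\|X-X'\|\le\delta$. Given a code for either source, pass each $\mu_z$ and $\nu_z$, letter by letter, through the conditional law of the other source. This preserves the law of $Z$, perfect perception and posterior sampling. It increases $\sqrt d$ by at most $2\delta$.

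So $\sqrt{D_\infty}$ and $\sqrt{S_\infty}$ each differ by at most $2\delta$ between the two sources. A small $\delta$ proves (b). Letting $\delta\to0$ and $N\to\infty$ shows that the supremum in (c) is at least 2. By Theorem 2 it is at most 2. ∎

## G. Proof of Theorem 5

Let $\Omega=\{s\in[0,1]^N:\sum_kJ(s_k)\le R\}$. For $s\in\Omega$, take independent fair signs $U_k$. Let $p_U=q_U$ make the $B_k$ independent with means $s_kU_k$. This pair is $(R,0)$-admissible, so (9) and Theorem 1 give
$$D(R)\le\min_\Omega\sum_kw_k(1-s_k^2),\qquad D_\infty(R)\le\min_\Omega4\sum_kw_k(1-s_k). \tag{16}$$

Now take any perfect perception code with guarantee $td$. List the $tN$ signs $B_{ik}$ of $Y$ in a fixed order. Let $M_{ik}$ be the conditional mean of $B_{ik}$ given $Z$ and the earlier signs, and put $s_k=(\frac1t\sum_i\mathbb EM_{ik}^2)^{1/2}$. Define $\hat M_{ik}$ and $\hat s_k$ in the same way from $\hat Y$.

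The series for $J$ shows that $v\mapsto J(\sqrt v)$ is convex. Hence
$$H(Z)\ge I(Y;Z)=\sum_{i,k}\mathbb EJ(M_{ik})\ge t\sum_kJ(s_k), \tag{17}$$
and the same bound holds for $\hat s$. Conditioning reduces mean squared error, so
$$\mathbb E\|Y-\mathbb E[Y|Z]\|^2\ge t\sum_kw_k(1-s_k^2). \tag{18}$$

Finally, couple $\mu_Z$ and $\nu_Z$ one sign at a time, using the worst coupling at each step, as in Section C. The resulting law is absolutely continuous with respect to the true one, so it obeys the guarantee. By (9),
$$d\ge\frac1t\sum_{i,k}w_k\,\mathbb E\big(4-2|M_{ik}+\hat M_{ik}|\big)\ge\sum_kw_k(4-2s_k-2\hat s_k). \tag{19}$$

Suppose that the theorem fails along a sequence $\epsilon\to0$, and pass to a limit point $(s,\hat s)$. By (17), both vectors lie in $\Omega$. By (16), (18) and (19), the vector $s$ maximizes both $\sum_kw_ks_k$ and $\sum_kw_ks_k^2$ over $\Omega$.

Since $J'=\operatorname{artanh}$, the first problem has the unique maximizer $s_k=\tanh(\beta w_k)$, where $0<\beta<\infty$ is fixed by $\sum_kJ(s_k)=R$. This point lies in $(0,1)^N$. The Lagrange condition for the second problem is therefore
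$$2w_ks_k=\beta'J'(s_k)=\beta'\beta w_k\quad\text{for all }k.$$
So all $s_k$ are equal, and hence all $w_k$ are equal. This contradicts the hypothesis. ∎
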